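\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Nearly Tight Communication Bounds for Distributed Online Parameter Estimation and for Deciding When to Stop}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many bits $m$ networked agents must exchange to estimate an $l\times n$ parameter from streaming data with an error comparable, at all times, to that of centralized least squares. When the features have unknown time-varying means of polynomial size, the answer is $mn(n+l)$ on every connected graph, up to logarithmic factors. The lower bound holds for all randomized interactive protocols, so no method, gradient-based or otherwise, avoids the cost of a Gram matrix per agent. This cost comes from online operation. On a star with $m\ge n$ and $l=1$, computing the estimate at a given time takes about $mn$ bits, whereas reaching a target accuracy as early as the centralized estimator takes about $mn^2$ bits. If a relative delay $\gamma$ is tolerated, the cost is $mn(l+\min\{n,1/\gamma\})$, up to logarithmic factors, on every graph of diameter at most $m/n$.
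\end{abstract}

\section{Introduction}
Sensors and learners in a network often estimate a common linear model from data that arrive over time. Pooling their data can reduce the error greatly, because directions that one agent excites poorly may be excited well by the others. However, no agent can tell from its own data how informative the pooled data currently are. Communication is therefore needed both to compute an estimate and to find out when a better one has become available.

Xin, Chiu and Sundaram \cite{xin} studied this problem for Gaussian features whose means vary over agents and time. Their goals were to keep every agent's error comparable to the centralized error throughout time, and to stop communicating once a target accuracy is met. Their algorithm periodically averages Gram matrices, and they suggested gradient-based methods as future work. Known lower bounds for distributed estimation \cite{duchi,braverman} and linear bandits \cite{amani} with a parameter in $\R^n$ are of order $mn$. For solving one least squares problem whose rows are spread over a star, the cost is $mn+n^2$ up to word lengths and logarithmic factors \cite{vww,ghadiri}. (A bound of order $mn^2$ is known in a different model, where the data matrix is the sum of the agents' matrices \cite{llw}.) Lower bounds for continuous distributed monitoring \cite{cmy} are usually inherited from the corresponding one-shot problem, and for vector norms this is nearly tight \cite{wz,wxz}. By the upper bound of \cite{ghadiri}, that route cannot give more than about $mn+n^2$ here. Gram matrices have also been tracked with additive error proportional to their trace \cite{gpl}, but this does not control the smallest eigenvalue, which governs the estimation error.

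In this paper, we determine the communication cost of both goals of \cite{xin}. Suppose the error at time $t\le T$ must be within a constant factor of the centralized error at time $t/(1+\gamma)$, where $0\le\gamma\le1$. Suppose also that $T$ and the bound on the means exceed a fixed polynomial in $m,n,l$. On any connected graph of diameter $\Delta$, we prove that the optimal number of bits is
\begin{equation}\label{eq:main}
\Omega\big(mn(l+\nu)\log T\big)\quad\text{and}\quad \tilde O\big(mn(l+\nu)+n^2\Delta\big),\qquad \nu\triangleq\min\{n,1/\gamma\}.
\end{equation}
Without delay, this is $\tilde\Theta(mn(n+l))$ on every graph. Our main contribution is the term $mn\nu$ of the lower bound. It remains necessary when a single agent has to meet a single accuracy target on time. Consequently, deciding when to stop can cost about $n$ times more than computing the estimate.

\section{Notation}
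We write $A^*$, $\|A\|$, $\|A\|_F$ and $\lambda_{min}(A)$ for the transpose, spectral norm, Frobenius norm and smallest eigenvalue of $A$. The symbol $\preceq$ denotes the positive semidefinite order, and $e_j$ denotes a standard basis vector. Logarithms are natural, including in the mutual information $I(\cdot;\cdot)$. We abbreviate $(r_1,\dots,r_s)$ by $r_{\le s}$, and similarly for other ranges. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. A tilde hides powers of the logarithm $\Lambda$ defined in Section~\ref{sec:alg}. We set $1/0=\infty$.

\section{Problem formulation}
There are $m\ge2$ agents on a known, connected, undirected graph of diameter $\Delta$. At each time $t=1,\dots,T$, agent $i$ observes $x_{i,t}\in\R^n$ and
\[
y_{i,t}=\Theta x_{i,t}+\eta_{i,t}\in\R^l .
\]
We use the model of \cite{xin}, with features and labels rescaled to have unit noise variances.

\begin{assumption}\label{ass}
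The vectors $x_{i,t}\sim\mathcal N(\mu_{i,t},I_n)$ and $\eta_{i,t}\sim\mathcal N(0,I_l)$ are all independent. The means and the parameter are deterministic and unknown, with $\|\mu_{i,t}\|\le\hat\mu$ and $\|\Theta\|\le\vartheta$ for known $\hat\mu\ge0$ and $\vartheta\ge1$.
\end{assumption}

A choice of means and parameter satisfying Assumption~\ref{ass} is called an \emph{instance}. Let $\alpha_{i,t}=\sum_{j\le t}y_{i,j}x_{i,j}^*$ and $\beta_{i,t}=\sum_{j\le t}x_{i,j}x_{i,j}^*$, and let $\alpha_t,\beta_t$ be their sums over the agents. The centralized estimate is $\hat\Theta_t=\alpha_t\beta_t^{-1}$. Given the features, $\hat\Theta_t-\Theta$ has the law of $Z\beta_t^{-1/2}$, where $Z\in\R^{l\times n}$ is standard Gaussian. Its conditional expected error is therefore $\err(\beta_t)$, where
\[
\err(\beta)\triangleq\E\|Z\beta^{-1/2}\|
\]
and $\err(\beta)=\infty$ for singular $\beta$. This function is nonincreasing with respect to $\preceq$, is homogeneous of degree $-1/2$, and satisfies
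\begin{equation}\label{eq:err}
\sqrt{2/\pi}\,\lambda_{min}(\beta)^{-1/2}\le\err(\beta)\le\sqrt{nl}\,\lambda_{min}(\beta)^{-1/2}.
\end{equation}

As in \cite{xin}, there are two time scales. After each observation, a \emph{protocol} runs a finite number of synchronous rounds, in which agents may send messages to their neighbors. Agent $i$ then outputs an estimate $\bar\Theta_{i,t}$. Messages and estimates are arbitrary measurable functions of what the agent has seen and of free shared random coins. Each message is a word of a prefix-free binary code, and includes a header specifying its time step, round, sender and receiver. The \emph{cost} of a protocol is the expected total length of all messages, maximized over instances.

\begin{definition}\label{def}
Let $K\ge1$, $\gamma\in[0,1]$ and $t^-=\lfloor t/(1+\gamma)\rfloor$. A protocol is \emph{$(K,\gamma)$-accurate} if, for every instance, every agent $i$ and every $t\le T$,
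\[
\PP\big(\|\bar\Theta_{i,t}-\Theta\|>K\err(\beta_{t^-})\big)\le1/4 .
\]
It is \emph{$(K,\gamma)$-punctual for the target $\epsilon$} if, for every instance and every $t\le T$,
\[
\PP\big(K\err(\beta_{t^-})\le\epsilon<\|\bar\Theta_{1,t}-\Theta\|\big)\le1/4 .
\]
\end{definition}

\begin{remark}
Punctuality models the stopping problem: agent 1 must reach error $\epsilon$ once the centralized estimator has reached $\epsilon/K$, up to the allowed delay. An accurate protocol is punctual for every target. Headers are charged because the timing of a message carries information. With polynomially many rounds per time step, they change the cost by a factor of at most $O(\log(mnlT))$.
\end{remark}

\section{An Event-Triggered Distributed Estimation Algorithm}\label{sec:alg}
In our algorithm, agent 1 maintains a spectral approximation $M$ of $\beta_t$ and requests a new estimate only when $\err(M)$ has dropped. The ingredients are known: online row sampling \cite{cmp}, sketched leverage scores \cite{ss}, chains of slowly changing matrices \cite{klmms}, and preconditioned Richardson iteration, as used for the one-shot problem in \cite{ghadiri}.

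All messages travel on a breadth-first tree rooted at agent 1. Let
\[
Q=\big(10\,mnlT(\hat\mu+1)\vartheta\big)^3,\qquad \Lambda=\log Q,\qquad \kappa=\lceil C_1\Lambda\rceil,
\]
where $C_1$ is a large absolute constant. Transmitted matrix and vector entries are rounded to multiples of $Q^{-20}$ and clipped to $[-Q^{20},Q^{20}]$, so each takes $O(\Lambda)$ bits. We write $\tilde x$ for a rounded feature.

The algorithm acts at the \emph{checkpoints} $\tau_0=\lceil n/m\rceil$ and $\tau_{j+1}=\lfloor(1+\gamma)\tau_j\rfloor+1$. A feature is \emph{new} at the first checkpoint at or after its arrival. New features are fed to $M$ in $P+1$ \emph{passes}, where $P=\lceil8\log_2Q\rceil$. The passes have weights $w_0=2^{-P}$ and $w_p=2^{p-1-P}$ for $1\le p\le P$, which sum to one.

A \emph{sketch} is the rounding $Y$ of $\kappa^{-1/2}Z'M^{-1/2}$, where $Z'\in\R^{\kappa\times n}$ is a fresh standard Gaussian matrix. A \emph{refresh} at time $t$ starts from $U=0$ and performs $\kappa$ iterations of
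\begin{equation}\label{eq:rich}
U\leftarrow U+\Big(\sum_{i=1}^m(\alpha_{i,t}-U\beta_{i,t})\Big)M^{-1}.
\end{equation}
In each iteration the root rounds and broadcasts $U$, and the rounded summands are added along the tree. The final $U$ is broadcast and becomes every agent's estimate.

\begin{algorithm}[ht]
\caption{Event-Triggered Distributed Estimation}\label{alg}
\begin{algorithmic}[1]
\State All estimates start at $0$. The root sets $M=Q^{-4}I_n$ and $E=\infty$, and broadcasts a sketch $Y$
\For{each checkpoint $t\le T$}
\For{$p=0,\dots,P$}
\State For each new $\tilde x$, its owner rounds $\min\{1,\kappa w_p\|Y\tilde x\|^2\}$ up to $\rho\in\{0\}\cup\{1,\frac12,\frac14,\dots\}$
\State With probability $\rho$, it sends $\tilde x$ and $\log_2\rho$ to the root, which adds $(w_p/\rho)\tilde x\tilde x^*$ to $M$
\State If $M$ changed during this pass, the root broadcasts a new sketch $Y$
\EndFor
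\State If $\err(M)\le0.9E$, the agents perform a refresh and the root sets $E=\err(M)$
\EndFor
\end{algorithmic}
\end{algorithm}

The rounds follow a fixed schedule, so a pass in which nothing is sampled costs nothing. Each header takes $O(\Lambda)$ bits.

\section{Analysis of the Communication Cost}
\subsection{Error and Cost of the Algorithm}
We will use the matrix Freedman inequality \cite{tropp}.

\begin{lemma}\label{lem:freedman}
Let $X_j$ be a martingale difference sequence of symmetric $n\times n$ matrices with $\|X_j\|\le a$ and $\sum_j\E[X_j^2\mid\text{past}]\preceq vI_n$ almost surely. Then $\PP(\|\sum_jX_j\|\ge x)\le2n\exp(-x^2/(2v+2ax/3))$.
\end{lemma}

\begin{lemma}\label{lem:sample}
With probability at least $1-1/(100mT)$, all $\|x_{i,t}\|$ and $\|\eta_{i,t}\|$ are at most $Q$, only $O(n\Lambda^2)$ sampled features are sent, and at the end of every checkpoint $t$,
\[
Q^{-3}I_n\preceq\beta_t\preceq Q^3I_n,\qquad 0.88\beta_t\preceq M\preceq1.13\beta_t .
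\]
\end{lemma}
\begin{proof}
Let $X$ be the square matrix whose rows are the first $n$ features. Each row is within distance $1/Q$ of the span of the others with probability at most $1/Q$, and $\|X^{-1}\|_F^2$ is the sum of the inverse squares of these distances. Together with Markov's inequality for the norms, this gives the bounds on $x_{i,t},\eta_{i,t},\beta_t$ except with probability $2n/Q$. Fix such data.

Number all passes consecutively. Let $M_j$ be the value of $M$ after pass $j$, and let $S_j$ be the value it would have if every $\rho$ were $1$. The choice of weights gives $S_j\preceq2S_{j-1}$. At the end of a checkpoint $t$ we have $\|S_j-\beta_t\|\le2Q^{-4}$. Call $j\ge0$ \emph{good} if
\begin{equation}\label{eq:good}
0.9S_j\preceq M_j\preceq1.1S_j
\end{equation}
and the sketch in force after pass $j$ makes $\|Y\tilde x\|^2$ lie within a factor $2$ of $\tilde x^*M_j^{-1}\tilde x$ for all $mT$ features. When \eqref{eq:good} holds, a fresh sketch fails this requirement with probability at most $Q^{-4}$, by the chi-square tail bound. Rounding is harmless here because $\|M_j\|\le2Q^3$.

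Fix $J$. To each sampling decision in passes $1,\dots,J$, associate the increment $(\xi/\rho-1)uu^*$, where $\xi$ indicates sampling and $u=\sqrt{w_p}S_J^{-1/2}\tilde x$. Set the increment to zero if $\tilde x=0$ or if an earlier index was not good. Otherwise $\rho\ge\min\{1,\kappa\|u\|^2/2.2\}$, so the increment has norm at most $2.2/\kappa$ and conditional second moment at most $(2.2/\kappa)uu^*$. Since $\sum uu^*\preceq I_n$, Lemma~\ref{lem:freedman} bounds by $Q^{-4}$ the probability that all $j<J$ are good and \eqref{eq:good} fails at $J$. There are fewer than $Q^2$ passes, so all indices are good except with probability $2Q^{-2}$. This gives the bounds on $M$.

Finally, $x\le2\log(1+x)$ on $[0,1]$. As long as all indices are good, the sampling probabilities therefore sum to at most
\[
5\kappa\sum_j\tr\big(S_{j-1}^{-1}(S_j-S_{j-1})\big)\le10\kappa\sum_j\log\frac{\det S_j}{\det S_{j-1}}=O(n\Lambda^2).
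\]
By the scalar case of Lemma~\ref{lem:freedman}, the number of samples is $O(n\Lambda^2)$ except with additional probability $Q^{-2}$. The total failure probability is at most $3n/Q\le1/(100mT)$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold. Algorithm~\ref{alg} is $(8,\gamma)$-accurate, and its cost is
\[
O\big(mnl\Lambda^3+mn\nu\Lambda^4+n^2\Delta\Lambda^3\big).
\]
\end{theorem}
\begin{proof}
Consider the event of Lemma~\ref{lem:sample} and a refresh at time $s$. Without rounding, \eqref{eq:rich} multiplies $(U-\hat\Theta_s)\beta_s^{1/2}$ on the right by $I_n-\beta_s^{1/2}M^{-1}\beta_s^{1/2}$, whose norm is below $1/2$. Initially $\|\hat\Theta_s\beta_s^{1/2}\|_F^2\le\sum\|y_{i,t}\|^2\le Q^3$. No clipping occurs, and rounding adds at most $Q^{-17}$ per iteration in this norm. By \eqref{eq:err}, the refresh thus returns $\hat\Theta_s$ up to an error of $Q^{-10}\le0.01\err(\beta_s)$.

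For $t<\tau_0$ we have $\err(\beta_{t^-})=\infty$. For $t\ge\tau_0$, let $\tau$ be the latest checkpoint and $s$ the time of the latest refresh. Then $\tau\ge t^-$, and the triggering rule gives
\[
\err(\beta_s)\le\frac{\sqrt{1.13/0.88}}{0.9}\err(\beta_\tau)\le1.3\err(\beta_{t^-}).
\]
The time $s$ depends only on the features and coins. Conditioning on these, Markov's inequality gives $\|\hat\Theta_s-\Theta\|\le5\err(\beta_s)$ except with probability $1/5$. A union bound proves accuracy.

Each sampled feature costs $O(n\Delta\Lambda)$ bits. Each sketch costs $O(mn\Lambda^2)$ bits. Apart from the first, the number of sketches is at most the number of samples and at most the number of passes, and hence is $O(\nu\Lambda^2)$. Each refresh costs $O(mnl\Lambda^2)$ bits, and \eqref{eq:err} shows that there are $O(\Lambda)$ of them. Outside the event of Lemma~\ref{lem:sample}, at most $O(m^2nlT\Lambda^3)$ bits are sent, which adds $O(mnl\Lambda^3)$ to the expectation.
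\end{proof}

\subsection{A Two-Party Verification Problem}\label{sec:game}
Our lower bound rests on the following problem. Fix positive integers $k,d,N$. Take independent vectors $g_0,\dots,g_k,z_1,\dots,z_k\sim\mathcal N(0,I_d)$, uniform signs $r_1,\dots,r_k$, scalars $\zeta_{s,j}\sim\mathcal N(0,1)$, and an arbitrary random variable $\omega$ independent of all of these. Put
\[
r_0=1,\qquad r=(r_0,\dots,r_k),\qquad G=[g_0\ \cdots\ g_k],\qquad h_s=\sum_{j=0}^sr_jg_j .
\]
Alice and Bob know $\omega$, and Bob knows $G$. In stage $s=1,\dots,k$, both learn $r_s$, and Alice receives $X_s=(z_s,b_s,(a_{s,j})_{s<j\le k})$, where
\begin{equation}\label{eq:X}
b_s=\ip{z_s}{h_s}+N^{-2}\zeta_{s,0},\qquad a_{s,j}=\ip{z_s}{g_j}+N^{-2}\zeta_{s,j}.
\end{equation}
They then communicate, producing a binary transcript $\pi_s$, and Bob computes a bit $\chi_s$ from what he knows. We assume only the usual rectangle property: given $\omega,r_{\le s},\pi_{<s}$, the indicator of $\{\pi_s=\pi\}$ is, for each string $\pi$, the product of an indicator depending on $X_{\le s}$ and one depending on $G$.

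Let $\PP$ be the law of this process. Let $\PP_{s,u}$ be the law of its first $s$ stages when $u$ is added to $b_s$. We will show that detecting the shift $u=1/N$ takes $\Omega(d\log N)$ bits per stage, even after amortizing over stages.

The first lemma is a real-variable version of the discrepancy bound for the inner product \cite{cg}. A related bound was obtained through the spherical Radon transform in \cite{ghadiri}. We use Bernstein's inequality \cite[Ch.~11]{boas}: if $F$ is bounded and its Fourier transform is supported in $[-a,a]$, then $\|F'\|_\infty\le a\|F\|_\infty$.

\begin{lemma}\label{lem:smooth}
Let $d\ge10$ and $v\ge1$, and let $z\sim\mathcal N(0,I_d)$ and $h\sim\mathcal N(0,vI_d)$ be independent. Suppose $F:\R\to[0,1]$ is a finite sum
\[
F(u)=\sum_j\lambda_j\,\E\big[\phi_j(z,\ip zh+u)\,\psi_j(h)\big],
\]
where $\lambda_j\ge0$, $\sum_j\lambda_j\le N^{d/8}$, the functions $\phi_j,\psi_j$ take values in $[0,1]$, and $\phi_j(z,b)=0$ for $|b|>N$. Then $|F(1/N)-F(0)|\le4/\sqrt N$.
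\end{lemma}
\begin{proof}
Consider one term $f(u)=\E[\phi(z,\ip zh+u)\psi(h)]$. It is integrable. It is also continuous, because $\ip zh$ has a density given any $z\ne0$. Its Fourier transform is
\[
\hat f(\xi)=\E_z\big[\hat\phi(z,\xi)\,\Psi(\xi z)\big],\qquad \Psi(y)\triangleq\E\big[\psi(h)e^{\mathrm i\ip yh}\big],
\]
where $\hat\phi$ is the transform of $\phi$ in its second argument. The densities of $h$ and $z$ are at most $(2\pi)^{-d/2}$. Plancherel's identity therefore gives $\int|\Psi|^2\le(2\pi)^{d/2}$, and a change of variables gives $\E_z|\Psi(\xi z)|^2\le|\xi|^{-d}$. Also $\int|\hat\phi(z,\xi)|^2d\xi\le4\pi N$. By the Cauchy--Schwarz inequality,
\[
\frac1{2\pi}\int_{|\xi|>\sqrt N}|\hat f(\xi)|\,d\xi\le\frac1{2\pi}\Big(4\pi N\cdot\frac{2N^{(1-d)/2}}{d-1}\Big)^{1/2}\le N^{(3-d)/4}.
\]
Fourier inversion now gives $F=F_1+F_2$, where $\hat F_1$ is supported in $[-\sqrt N,\sqrt N]$ and $\|F_2\|_\infty\le N^{d/8+(3-d)/4}\le N^{-1/2}$. Since $\|F_1\|_\infty\le2$, Bernstein's inequality gives $\|F_1'\|_\infty\le2\sqrt N$, and the claim follows.
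\end{proof}

Lemma~\ref{lem:smooth} will show that a stage is expensive unless Alice already knows a lot about $h_s$. We must rule out that a small amount of information serves many stages. The idea is that Alice's knowledge predates the sign $r_s$, so on average she knows as much about the branch $h_{s-1}-r_sg_s$ that was not taken. The $k$ untaken branches, together with $h_k$, determine all of $G$.

\begin{lemma}\label{lem:branch}
Let $V_0,\dots,V_k$ be random variables such that, for each $s$, $V_{s-1}$ is a function of $V_k$ and $r_{\ge s}$ is independent of $(G,V_{s-1},r_{<s})$. Define $J_s=I(h_s;V_{s-1}\mid g_{>s},r_{\le s})$. Then
\[
\sum_{s=1}^kJ_s\le I(G;V_k\mid r)+\frac{kd}2\log k .
\]
\end{lemma}
\begin{proof}
Write $W=(g_{>s},r_{<s})$ and $h^\pm=h_{s-1}\pm g_s$. Given $h^\mp$, the vectors $h^\pm$ and $g_s$ determine each other, so
\[
I(h^\pm;V_{s-1}\mid W)\le I(h^\pm;V_{s-1},h^\mp\mid W)=I(h^+;h^-\mid W)+I(g_s;V_{s-1}\mid h^\mp,W).
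\]
Given $W$, we have $h_{s-1}\sim\mathcal N(0,sI_d)$, and hence $I(h^+;h^-\mid W)=\frac d2\log\frac{(s+1)^2}{4s}\le\frac d2\log k$. Average the displayed inequality over the two signs. Since $r_s$ is uniform and independent of $(G,V_{s-1},r_{<s})$, we obtain
\[
J_s\le\frac d2\log k+I(g_s;V_{s-1}\mid h_s,g_{>s},r_{\le s}).
\]
By independence, the last term is unchanged if we condition on all of $r$. Given $r$ and $g_{>s}$, the vectors $h_s$ and $h_k$ determine each other. The term is therefore at most $I(g_s;V_k\mid h_k,g_{>s},r)$. By the chain rule, these quantities sum to $I(g_1,\dots,g_k;V_k\mid h_k,r)\le I(G;V_k\mid r)$.
\end{proof}

\begin{proposition}\label{prop:game}
Let $c_0=10^{-3}$, $k\le c_0d$, $N\ge d^{1/c_0}$ and $B=c_0kd\log N$. Then
\[
\frac1k\sum_{s=1}^k\big(\PP(\chi_s=1)-\PP_{s,1/N}(\chi_s=1)\big)\le\PP\Big(\sum_{s=1}^k|\pi_s|>B\Big)+0.2 .
\]
\end{proposition}
\begin{proof}
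Let $\tilde\pi_s=\pi_s$ if $\sum_{j\le s}|\pi_j|\le B$, and let $\tilde\pi_s=\bot$ otherwise. The variables $V_s=(\omega,r_{\le s},X_{\le s},\tilde\pi_{\le s})$ satisfy the hypotheses of Lemma~\ref{lem:branch} under $\PP$.

We first bound $I(G;V_k\mid r)$ by the chain rule. The variables $\omega$ and $z_s$ contribute nothing. In each stage, \eqref{eq:X} consists of at most $k$ outputs of a Gaussian channel with signal power at most $d(k+1)$ and fresh noise of variance $N^{-4}$. These contribute at most $\frac k2\log(1+d(k+1)N^4)\le3k\log N$ per stage. The sequence $\tilde\pi_{\le k}$ takes at most $3^{B+k}$ values, as one sees by following each string other than $\bot$ with a separator and padding with zeros. It thus contributes at most $(B+k)\log3$ in total. Lemma~\ref{lem:branch} yields
\begin{equation}\label{eq:J}
\frac1k\sum_s(J_s+1)\le\frac d2\log k+3k\log N+\Big(\frac Bk+1\Big)\log3+1\le8c_0d\log N .
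\end{equation}

Now fix $s$, and let $\mathcal C=(V_{s-1},r_s,g_{>s})$ and $D=\frac d{16}\log N$. Given $(g_{>s},r_{\le s})$, the law of $h_s$ is $\mathcal N(0,(s+1)I_d)$. Since $J_s<\infty$, its law given $\mathcal C$ has a density $p_{\mathcal C}$ with respect to this Gaussian, and $\E\log p_{\mathcal C}(h_s)=J_s$. The negative part of $\log p_{\mathcal C}(h_s)$ has mean at most $1/e$, so
\begin{equation}\label{eq:dens}
\PP\big(p_{\mathcal C}(h_s)>e^D\big)\le(J_s+1)/D .
\end{equation}
The joint law of $(G,\mathcal C)$ is the same under every $\PP_{s,u}$. For a value of $\mathcal C$ containing no $\bot$, define
\[
F_{\mathcal C}(u)=\PP_{s,u}\big(\chi_s=1,\ |\pi_s|\le D,\ p_{\mathcal C}(h_s)\le e^D,\ |\ip{z_s}{h_s}+u|\le N\ \big|\ \mathcal C\big).
\]
For the other values of $\mathcal C$, set $F_{\mathcal C}=0$.

We claim that Lemma~\ref{lem:smooth} applies to $F_{\mathcal C}$. Given a value of $\mathcal C$ with no $\bot$, the indicator of $\{\pi_s=\pi,\chi_s=1\}$ factors as $A_\pi(X_s)A'_\pi(G)$. Because $\mathcal C$ fixes $g_{>s}$, the input $X_s$ depends on $(G,u)$ only through $b=\ip{z_s}{h_s}+u$. Let $\phi_\pi(z_s,b)$ be the average of $A_\pi(X_s)\mathbf 1\{|b|\le N\}$ over the noises $\zeta_{s,j}$, and let
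\[
\psi_\pi(h)=e^{-D}p_{\mathcal C}(h)\,\mathbf 1\{p_{\mathcal C}(h)\le e^D\}\,\E[A'_\pi(G)\mid\mathcal C,h_s=h].
\]
The vector $z_s$ and the noises are independent of $(G,\mathcal C)$. Hence
\[
F_{\mathcal C}(u)=\sum_{|\pi|\le D}e^D\,\E\big[\phi_\pi(z,\ip zh+u)\psi_\pi(h)\big],\qquad h\sim\mathcal N(0,(s+1)I_d).
\]
The coefficients sum to at most $2^{D+1}e^D\le e^{2D}=N^{d/8}$, which proves the claim.

It follows that $\PP_{s,1/N}(\chi_s=1)\ge\E F_{\mathcal C}(1/N)\ge\E F_{\mathcal C}(0)-4/\sqrt N$. Writing $\mathcal B=\{\sum_j|\pi_j|\le B\}$, we get from \eqref{eq:dens} and Markov's inequality that
\[
\E F_{\mathcal C}(0)\ge\PP(\chi_s=1)-\PP(\mathcal B^c)-\PP(\mathcal B,\ |\pi_s|>D)-\frac{J_s+1}D-\frac{d(k+1)}{N^2}.
\]
On $\mathcal B$, at most $B/D=16c_0k$ stages have $|\pi_s|>D$. Averaging over $s$ and using \eqref{eq:J}, the losses other than $\PP(\mathcal B^c)$ total at most $144c_0+5/\sqrt N\le0.2$.
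\end{proof}

\subsection{From Verification to Estimation}
From now on, $C$ is a sufficiently large absolute constant, and we assume
\begin{equation}\label{eq:regime}
n\ge C,\qquad N=\lceil(mnlK)^C\rceil,\qquad \hat\mu\ge N^5,\qquad T\ge N^{12}.
\end{equation}
We write $o(1)$ for quantities bounded by $(mnlK)^{O(1)}N^{-\Omega(1)}$. The choice of $C$ makes each of these smaller than $10^{-3}$. Set
\[
k=\min\{\lfloor c_0n/2\rfloor,\lfloor1/\gamma\rfloor\},\qquad d=n-k-1 .
\]
Then Proposition~\ref{prop:game} applies, with $B=\Omega(n\nu\log N)$. We draw the entries of $\Theta$ independently from $\mathcal N(0,1/N)$, so that $\|\Theta\|\le1$ with probability $1-o(1)$. The means will also be random, and independent of $\Theta$, the noises and the coins.

We will arrange for one direction to be poorly excited unless some agent's input is shifted. Write $\R^n=\R^{k+1}\times\R^d$, with coordinates numbered from $0$, and let $f_1,\dots,f_d$ be the standard basis of $\R^d$. Define
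\[
\mathsf a_j=(-G^*f_j,\ f_j),\qquad \mathsf p_s=(e_s-r_se_0,\ 0),\qquad \mathsf v_{i,s}=\Big(-b_se_0-\sum_{j>s}a_{s,j}e_j,\ z_s\Big).
\]
In $\mathsf v_{i,s}$, each agent $i\ne1$ uses its own independent copies of $z_s$ and $\zeta_{s,j}$, with the common $G$ and $r$. Let $\Gamma=\mathrm{diag}(1,N^2,\dots,N^2)$.

A \emph{block} starts after a time $t^\star\ge1$ and has an integer length parameter $L\ge N^{10}t^\star$. The earlier means have norm at most $N^5$ and are independent of the block's random variables. An agent \emph{plays} a vector $v$ if its mean equals $N^2v$ for $L$ consecutive steps, except that the mean is replaced by $0$ if $\|N^2v\|>N^5$. All other means in the block are $0$. The schedule is as follows.
\begin{itemize}
\item Agent 1 plays $e_1,\dots,e_{n-1},\Gamma\mathsf a_1,\dots,\Gamma\mathsf a_d$ in turn, finishing at a time $t_0\le2nL$.
\item For $s=1,\dots,k$, during $(t_{s-1},t_{s-1}+L]$, agent 1 plays $\Gamma\mathsf p_s$ and each agent $i\ne1$ plays $\Gamma\mathsf v_{i,s}$. Stage $s$ ends at $t_s=\lceil(1+\gamma)(t_{s-1}+L)\rceil$.
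\end{itemize}
Thus $t_s^-\ge t_{s-1}+L$. Since $k\gamma\le1$, we also have $t_k\le(1+\gamma)^k(t_0+2kL)\le11nL$.

\begin{lemma}\label{lem:gap}
Fix a stage $s$ and an agent $i\ne1$.
\begin{enumerate}
\item[(a)] There is a vector $q$, determined by $(G,r)$ and with $q_0=1$, such that $q^*(\beta_{t_s}+NI_n)q\le\sqrt NL$ with probability $1-o(1)$.
\item[(b)] If $1/N$ is added to the value $b_s$ of agent $i$, then $\lambda_{min}(\beta_{t_s^-})\ge N^{3/2}L/4$ with probability $1-o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $q'=(r,Gr)$ and $q=\Gamma^{-1}q'$. Then $\E\|q'\|^2\le n^2$ and $\E\|q\|^2\le2$. Direct calculation gives
\[
\ip{\mathsf a_j}{q'}=\ip{\mathsf p_s}{q'}=0,\qquad N^2\ip{\mathsf v_{i,s}}{q'}=-\zeta_{s,0}-\sum_{j>s}r_j\zeta_{s,j}
\]
for every agent and stage. Moreover, $\ip{N^2\Gamma v}q=N^2\ip v{q'}$ for all $v$, and $\ip{N^2e_j}q=q'_j$ for $j\ge1$. We add the contributions of the earlier means, the vectors $e_j$, the vectors $\mathsf v_{i,s}$, and the Gaussian parts of the features, in this order:
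\[
\E\,q^*\beta_{t_s}q\le2mt^\star N^{10}+n^2L+mk^2L+22mnL=O(mn^2L).
\]
Since $N\E\|q\|^2\le2L$, Markov's inequality proves (a).

(b) With the shift, we have the identity
\[
\mathsf v_{i,s}-\sum_{j=1}^d\ip{z_s}{f_j}\mathsf a_j-\sum_{j=1}^s\ip{z_s}{g_j}\mathsf p_j=-\big(N^{-1}+N^{-2}\zeta_{s,0}\big)e_0-N^{-2}\sum_{j=s+1}^k\zeta_{s,j}e_j .
\]
Let $A$ be the matrix whose rows are $\Gamma\mathsf v_{i,s}$ and the vectors played by agent 1 through stage $s$. It has at most $2n$ rows. Applying $\Gamma$ to the identity expresses $(N^{-1}+N^{-2}\zeta_{s,0})e_0$ as $A^*c$, where
\[
\|c\|^2=1+\|z_s\|^2+\sum_{j=1}^s\ip{z_s}{g_j}^2+\sum_{j=s+1}^k\zeta_{s,j}^2,\qquad \E\|c\|^2\le n^2 .
\]
With probability $1-o(1)$, we have $\|c\|^2\le\sqrt N/5$ and $|\zeta_{s,0}|\le N/2$, and no mean is replaced by $0$. For every unit vector $v$, we then have $v_0^2\le4N^2\|c\|^2\|Av\|^2$. The rows $e_j$ give $\sum_{j\ge1}v_j^2\le\|Av\|^2$. Adding these inequalities shows that $\|Av\|\ge N^{-5/4}$.

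The $L$ features of one play contribute at least $L\bar x\bar x^*$ to the Gram matrix, where $\bar x$ is their average. Therefore
\begin{equation}\label{eq:avg}
\beta_{t_s^-}\succeq(\sqrt LN^2A+\Xi)^*(\sqrt LN^2A+\Xi),
\end{equation}
where $\Xi$ is a standard Gaussian matrix. With probability $1-o(1)$ we have $\|\Xi\|\le N^{3/4}/2$, and (b) follows.
\end{proof}

The \emph{transcript of agent $i$} in a time interval is the concatenation, in a fixed order of headers, of the messages it sends or receives in that interval.

\begin{proposition}\label{prop:block}
Suppose $L=\lfloor1/(N\epsilon^2)\rfloor$ and $11nL\le T$, and the protocol is $(K,\gamma)$-punctual for $\epsilon$. Fix $i\ne1$. In a block without any shift, with probability at least $1/2$, we have $\|\Theta\|\le1$ and the transcript of agent $i$ in $(t^\star,t_k]$ has more than $B$ bits.
\end{proposition}
\begin{proof}
Let Alice simulate agent $i$, and let Bob simulate all other agents. Put into $\omega$ the parameter $\Theta$, the earlier means, all feature and label noises, the coins, and the other agents' copies of $z_s,\zeta_{s,j}$. Then Alice can generate her data through time $t_s$ from $(\omega,X_{\le s})$, and Bob can generate his from $(\omega,G,r_{\le s})$.

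Let $\pi_s$ be the transcript of agent $i$ in stage $s$, where we include $(t^\star,t_0]$ in stage 1. By induction on the rounds, $\pi_s=\pi$ exactly when each side, supplied with the incoming messages listed in $\pi$, sends precisely the outgoing messages listed in $\pi$. This is the rectangle property. Bob outputs
\[
\chi_s=\mathbf 1\{\|\bar\Theta_{1,t_s}-\Theta\|>\epsilon\}.
\]

Without the shift, condition on $G$, $r$, the means, the coins, and all data through time $t_s$. This fixes $\bar\Theta_{1,t_s}$. The first row of $\Theta$ is conditionally Gaussian with covariance $(\beta_{t_s}+NI_n)^{-1}$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:gap}(a), its coordinate $0$ has conditional variance
\[
e_0^*(\beta_{t_s}+NI_n)^{-1}e_0\ge\frac{q_0^2}{q^*(\beta_{t_s}+NI_n)q}\ge\frac1{\sqrt NL}
\]
with probability $1-o(1)$. Since $\epsilon\le(NL)^{-1/2}$, any interval of radius $\epsilon$ then has conditional probability at most $N^{-1/4}$. Hence $\PP(\chi_s=1)\ge0.99$.

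With the shift, Lemma~\ref{lem:gap}(b) and \eqref{eq:err} give, with probability $1-o(1)$,
\[
K\err(\beta_{t_s^-})\le2K\sqrt{nl}\,N^{-3/4}L^{-1/2}\le(2NL)^{-1/2}\le\epsilon .
\]
Every realization of the means and of $\Theta$ with $\|\Theta\|\le1$ is an instance, so punctuality gives $\PP_{s,1/N}(\chi_s=1)\le0.26$. By Proposition~\ref{prop:game}, the transcript exceeds $B$ bits with probability at least $0.99-0.26-0.2=0.53$. Subtracting $\PP(\|\Theta\|>1)$ completes the proof.
\end{proof}

\subsection{Lower Bound for Arbitrary Protocols}
We can now prove our main result.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass} and \eqref{eq:regime} hold. On every connected graph, every $(K,\gamma)$-accurate protocol has cost
\[
\Omega\big(mn\,(l+\min\{n,1/\gamma\})\log T\big).
\]
\end{theorem}
\begin{proof}
It suffices to prove the two terms separately.

For the term $mn\nu\log T$, concatenate independent blocks with $t^\star=N^{11j}$ and $L=N^{10}t^\star$, for all $j\ge0$ with $N^{11(j+1)}\le T$. The blocks are disjoint because $11nL\le N^{11}t^\star$, and there are $\Omega(\log T/\log N)$ of them. The protocol is punctual for each target $\epsilon=(NL)^{-1/2}$. Proposition~\ref{prop:block} thus applies to every block and every $i\ne1$, under one and the same distribution of instances. Each message belongs to two transcripts, so
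\[
\E\big[(\text{total bits})\,\mathbf 1\{\|\Theta\|\le1\}\big]\ge\frac{(m-1)B}4\cdot\Omega\Big(\frac{\log T}{\log N}\Big)=\Omega(mn\nu\log T).
\]
Some instance has at least this expected number of bits.

For the term $mnl\log T$, we use a standard counting argument. Let the means of agent 1 cycle through $N^2e_0,\dots,N^2e_{n-1}$, let all other means be $0$, and draw $\Theta$ as before. Fix $i\ne1$, $t'=N^{6j}$ and $t=N^6t'\le T$. Each mean of agent 1 occurs at least $t/(4n)$ times by time $t^-$. The argument of \eqref{eq:avg} gives $\lambda_{min}(\beta_{t^-})\ge N^4t/(16n)$ with probability $1-o(1)$. By accuracy and \eqref{eq:err},
\begin{equation}\label{eq:ball}
\PP\big(\|\bar\Theta_{i,t}-\Theta\|\le N^{-3/2}t^{-1/2}\big)\ge3/4-o(1).
\end{equation}

Condition on the coins, all data through time $t'$, and the data of agent $i$ through time $t$. The Gram matrix $\beta'$ of these data has $\E\tr\beta'\le t'(N^4+mn)+nt\le3nt$. Hence $\|\beta'+NI_n\|\le Nt$ with probability $1-o(1)$, and in that case the conditional density of $\Theta$ is at most $(Nt/2\pi)^{nl/2}$. A ball of the radius in \eqref{eq:ball} lies in a cube of twice that side length, so it has conditional probability at most $N^{-nl}$.

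Under this conditioning, $\bar\Theta_{i,t}$ is a function of the transcript of agent $i$ in $(t',t]$. There are at most $2N^{nl/2}$ transcripts with at most $\frac{nl}2\log_2N$ bits. By \eqref{eq:ball}, with probability $3/4-o(1)$ the transcript is longer than this and $\|\Theta\|\le1$. Summing over $i$ and $j$ as before gives $\Omega(mnl\log T)$.
\end{proof}

\begin{remark}
Theorems~\ref{thm:upper} and~\ref{thm:lower} prove \eqref{eq:main} for $K\ge8$. They match up to logarithmic factors whenever $n\Delta\le m(l+\nu)$. This covers every connected graph when $\gamma\le1/n$, and every $\gamma\in[0,1]$ when $\Delta\le m/n$. The constant in Theorem~\ref{thm:lower} does not depend on $K$. Within the regime \eqref{eq:regime}, tolerating a larger error therefore does not lower the bound, while tolerating a delay beyond $t/n$ does.
\end{remark}

\begin{remark}
Theorem~\ref{thm:lower} also limits the gradient-based methods suggested in \cite{xin}. For $l=1$ and $\gamma=0$, a method that exchanges vectors in $\R^n$ at logarithmic precision needs, on average, $\tilde\Omega(n)$ of them per agent each time $t$ doubles. Up to logarithmic factors, this is as expensive as sending the Gram matrix.
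\end{remark}

\section{The Cost of Determining the Stopping Time}
We now turn to the task of meeting one target $\epsilon$ and then ending all communication.

\begin{theorem}\label{thm:stop}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(a)] Terminate Algorithm~\ref{alg} after the first refresh with $\err(M)\le\epsilon/6$. The resulting protocol is $(8,\gamma)$-punctual for $\epsilon$ and has cost $\tilde O(mn(l+\nu)+n^2\Delta)$.
\item[(b)] If \eqref{eq:regime} holds and $T^{-1/2}\le\epsilon\le N^{-6}$, every protocol that is $(K,\gamma)$-punctual for $\epsilon$ has cost $\Omega(mn\nu\log N)$.
\item[(c)] For a time $t$ given in advance, every agent can attain error at most $8\err(\beta_t)$ at time $t$, with probability at least $3/4$, at cost $\tilde O(mnl+n^2\Delta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Consider the event of Lemma~\ref{lem:sample}, and suppose $8\err(\beta_{t^-})\le\epsilon$. If the algorithm had not stopped by time $t$, then at the latest checkpoint we would have $\err(M)\ge0.9E>0.15\epsilon$. This contradicts $\err(M)\le\epsilon/(8\sqrt{0.88})<0.14\epsilon$. So it stopped at a time $s\le t$, which depends only on the features and coins, and $\err(\beta_s)\le\sqrt{1.13}\,\epsilon/6$. As in Theorem~\ref{thm:upper}, the final error is at most $5.01\err(\beta_s)<\epsilon$ except with additional probability $1/5$. The cost bound follows from Theorem~\ref{thm:upper}.

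(b) Use one block with $t^\star=1$ and $L=\lfloor1/(N\epsilon^2)\rfloor$. The range of $\epsilon$ gives $L\ge N^{10}$ and $11nL\le T$. Sum Proposition~\ref{prop:block} over $i\ne1$.

(c) We may assume $mt\ge n$, since otherwise $\err(\beta_t)=\infty$. Run Algorithm~\ref{alg} with $t$ as its only checkpoint. The proofs of Lemma~\ref{lem:sample} and Theorem~\ref{thm:upper} apply, and only $O(\Lambda)$ sketches are sent.
\end{proof}

Part (c) is essentially the one-shot bound of \cite{ghadiri}, and is included for comparison. On a star with $m\ge n$ and $l=1$, the estimate costs $\tilde O(mn)$ bits when the stopping time is prescribed. It costs $\tilde\Theta(mn^2)$ bits when the agents must find that time without delay.

\begin{remark}
The lower bound also applies to checking excitation, with no estimation involved. Suppose that agent 1 outputs, at each time and with probability at least $3/4$, an approximation of $\lambda_{min}(\beta_t)$ within a factor $K$. Take $\gamma=0$, and let $\chi_s$ indicate that its output at time $t_s$ is below $NL$. Since $\|q\|\ge1$, Lemma~\ref{lem:gap} gives $\PP(\chi_s=1)\ge0.74$ and $\PP_{s,1/N}(\chi_s=1)\le0.26$. The proofs of Proposition~\ref{prop:block} and Theorem~\ref{thm:lower} then go through with $1/4$ in place of $1/2$. Under \eqref{eq:regime}, monitoring the smallest eigenvalue, or a spectral approximation of $\beta_t$, thus costs $\Omega(mn^2\log T)$ bits.
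\end{remark}

\section{Conclusion and future work}
We showed that matching the centralized estimation error throughout time costs $\tilde\Theta(mn(n+l))$ bits on every connected network. The term $mn^2$ is needed even to meet one accuracy target on time, and a relative delay $\gamma\ge1/n$ reduces it to $mn/\gamma$ on networks of small diameter. Three questions are not settled here. First, our lower bounds require $\hat\mu$ and $T$ to exceed a polynomial in $mnlK$ whose degree is large and has not been optimized, so the cost for moderate means remains open. Second, we have not shown that the term $n^2\Delta$ is necessary when it dominates, which can happen only if $\gamma>1/n$. Third, our upper and lower bounds differ by logarithmic factors.

\end{document}
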